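# Stable Compressed Sensing at the Free-Value Limit Reduces to Weighted Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves showed that a fixed signal near a union of $N$ affine subspaces of $\mathbb R^n$, each of dimension at most $d$, can be recovered stably from $m>d$ Gaussian measurements by searching all of the subspaces. We show that the search can be replaced by calls to a weighted denoiser, meaning any routine that finds an approximately nearest subspace in a diagonally weighted norm. The matrix is Gaussian with random column gains. For every $m>d$, the decoder uses polynomially many arithmetic operations and denoiser calls per bit of accuracy. If $m-d\ge\varepsilon n$, $\log N=O(n)$ and the approximation factor is constant, the stability constant does not depend on $n$, although our general bound on it is doubly exponential in $\varepsilon^{-1}\log(e/\varepsilon)$. Near $m=d+1$ it grows rapidly with $n$, and exact arithmetic is assumed. We also show that, for matrices chosen independently of the model, exponentially many calls can be necessary if the denoiser is unweighted or the matrix is i.i.d. Gaussian.**

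## I. Introduction

Consider the problem of estimating a signal $\mathbf x\in\mathbb R^n$ from $m\le n$ noisy linear observations
$$\mathbf y=A\mathbf x+\mathbf w,\tag{1}$$
when $\mathbf x$ is believed to lie near a finite union of affine subspaces (UAS)
$$\mathcal U=\bigcup_{j=1}^N\mathcal V_j,\qquad d=\max_j\dim\mathcal V_j .\tag{2}$$
Recovery is *stable* if the error is, with high probability, at most a constant times $\|\mathbf w\|+\operatorname{dist}(\mathbf x,\mathcal U)$. This is impossible for $m<d$. Reeves [1] showed that it is possible for $m>d$, whatever the positions of the subspaces. His estimator minimizes $\|\mathbf y-A\mathbf u\|$ over all of $\mathcal U$, and he asked how far efficient algorithms can realize this limit.

For a general union the question requires some form of access to the model. The usual choice is a denoiser, which projects a fully observed vector onto $\mathcal U$. Iterative projection methods [2], [3] rely on restricted isometries, which in general take on the order of $d+\log N$ Gaussian measurements. When the projection is only approximate, the methods of [4] need a second, different oracle as well. For message passing, the predicted threshold is the minimax risk of the denoiser [5], [6], which also charges for the choice of subspace. The term $\log N$ can be far larger than $d$.

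Another line of work restricts the signal. Spatial coupling attains the optimal phase transition of [7] efficiently when the entries follow a known scalar distribution [8], [9]. Universal estimators remove that knowledge, but come without polynomial running times [10]. Lattice reduction handles rational signals at exponentially small noise levels [11].

Our contributions are as follows.

- **Efficient recovery at the limit:** For every UAS and every $m>d$, stable recovery of a fixed signal reduces to approximate *weighted* denoising, using a Gaussian matrix with random column gains (Theorems 1 and 2). The stability constant is independent of $n$ when $m-d=\Omega(n)$, $\log N=O(n)$ and the approximation factor is constant. To our knowledge, no earlier efficient reduction for general unions removes the term $\log N$ from the number of measurements.
- **Random gains create sparsity:** After a random diagonal rescaling, the least-squares residual of a fixed point with respect to an arbitrary fixed affine subspace is nearly sparse, with overwhelming probability (Lemma 2). Thus a wrong subspace can be corrected using only the $m-d$ spare measurements.
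- **Necessity of weights and of a modified matrix:** There are unions with $d=0$ and $\log N=O(n)$ that require exponentially many denoiser calls at $m\le n/2$. This happens for every model-independent matrix if the denoiser is unweighted, and for i.i.d. Gaussian matrices even if it is weighted (Theorem 3).

Unequal column powers have been used for support detection [12], sparse superposition codes [13] and sketching [14]. Lemma 1 is a quantitative form of the principle that taking coordinatewise logarithms does not increase dimension [15], and least squares with widely separated weights is studied in [16]. The use of added noise to limit dependence on reused data comes from adaptive data analysis [17].

## II. Main Results

Throughout, $d<m\le n$, $s=m-d$ and $\varepsilon=s/n$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\operatorname{tail}_k(\mathbf v)$ for the Euclidean norm of $\mathbf v$ after its $k$ entries of largest magnitude are deleted.

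An *$\alpha$-denoiser* for $\mathcal U$, where $\alpha\ge1$, is a measurable map whose input is a vector $\mathbf p$ and a positive diagonal matrix $D$. It returns a subspace $\mathcal V$ of the union, given as a point and a basis, such that
$$\min_{\mathbf u\in\mathcal V}\|D(\mathbf p-\mathbf u)\|\le\alpha\min_{\mathbf u\in\mathcal U}\|D(\mathbf p-\mathbf u)\|.$$
This is ordinary denoising when the noise variances differ between coordinates. Section III gives polynomial-time examples.

The measurement matrix is
$$A=GD,\qquad D=\operatorname{diag}(\gamma^{-k_1},\dots,\gamma^{-k_n}),\tag{3}$$
where $G$ has i.i.d. $\mathcal N(0,1/m)$ entries, $\gamma>1$, and the $k_i$ are independent of $G$ and i.i.d. uniform on $\{0,\dots,M-1\}$. The gains only attenuate the columns, so $A$ uses no more power than the matrix in [1]. The decoder knows $G$ and $D$.

The parameters are
$$h=\Big\lfloor\frac{c_0s}{\log(e/\varepsilon)}\Big\rfloor,\qquad \beta=\frac{2}{\sqrt{c_1\varepsilon}},\qquad \Gamma=\frac{C_1}{\varepsilon^3},$$
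$$\theta=\frac1{30\alpha\beta\Gamma},\qquad\gamma=\frac{8n}{\theta h},\qquad M=\big\lceil(Ne^{5n})^{1/h}\big\rceil .\tag{4}$$
The absolute constants $c_0,c_1\le1$ and $C_1\ge1$, and the absolute constant $L\ge 1$ used below, are fixed in Lemma 3.

The estimator works with the rescaled signal. Write $\operatorname{Den}(\mathbf z)$ for the denoiser's answer to $(D^{-1}\mathbf z,D)$. Set $\mathcal V^{(0)}=\operatorname{Den}(\mathbf 0)$ and $\mathbf z_1=\mathbf 0$, and let $\tau_1$ be the smallest element of $2^{\mathbb Z}$ that is at least $4\|\mathbf y\|$. Unless $\mathbf y=\mathbf 0$, repeat the following for $t=1,\dots,T$, with $\tau_t=2^{1-t}\tau_1$.

1. Draw $\boldsymbol\xi_t\sim\mathcal N(0,I_n)$ and set $\mathcal V^{(t)}=\operatorname{Den}(\mathbf z_t+\beta\tau_t\boldsymbol\xi_t/\sqrt n)$.
2. Let $R_t(\mathbf z)$ be $\mathbf z$ minus its orthogonal projection onto $D\mathcal V^{(t)}$. Let $\mathbf z_{t+1}$ minimize
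$$F_t(\mathbf z)=\|R_t(\mathbf z)\|_1/\sqrt n+L\|\mathbf y-G\mathbf z\|$$
over the ball $\|\mathbf z-\mathbf z_t\|\le\tau_t$, to additive accuracy $\theta\tau_t$.

The output $\hat{\mathbf x}$ minimizes $\|\mathbf y-A\mathbf u\|$ over the subspaces that were returned.

**Theorem 1 (Efficient Stability).** *Fix $\mathbf x\in\mathbb R^n$, a UAS with an $\alpha$-denoiser, and $T\ge1$. Assume $m-d\ge C\log(en)$, and draw $A$ from (3) and (4). The noise may depend on $G$ and $D$, but not on the $\boldsymbol\xi_t$. With probability at least $1-CTe^{-c(m-d)}$,*
$$\|\hat{\mathbf x}-\mathbf x\|\le B\,\big(\|\mathbf w\|+\operatorname{dist}(\mathbf x,\mathcal U)+2^{-T}\|\mathbf x\|\big),\tag{5}$$
*where $B=(2\alpha/\varepsilon)^{CM}$. The estimator uses at most $T+1$ denoiser calls and $T\cdot\operatorname{poly}(n,\alpha)$ arithmetic operations.*

*Proof:* See Appendices A and B. ■

By (4),
$$\log M\le C\Big(1+\frac{\log N}{n}\Big)\frac{\log(e/\varepsilon)}{\varepsilon}.$$
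So for fixed $\varepsilon$ and $\alpha$, and $\log N=O(n)$, both $B$ and the range of the gains are bounded independently of $n$. In this regime the phase transition for efficient stable recovery is at $m/n=d/n$, as it is for exhaustive search. No assumption is made on the angles between the subspaces or on their orientation relative to the coordinate axes. The approximation factor has no effect on the number of measurements.

The next result covers the remaining values of $m$. Its gains have exponentially many bits, so it should be read as a statement about exact arithmetic.

**Theorem 2 (One Spare Measurement).** *Let $m\ge d+1$ and $\eta\in(0,1)$. There are $\gamma$, $M$ and $B$, depending only on $(n,m,d,N,\alpha,\eta)$, and a deterministic decoder for the matrix (3), with the following property. For every fixed $\mathbf x$ and every UAS with an $\alpha$-denoiser, with probability at least $1-\eta$, the bound (5) holds for all $\mathbf w$ and all $T\ge1$. The decoder uses $nT+1$ denoiser calls and $T\cdot\operatorname{poly}(n)$ arithmetic operations.*

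*Proof:* See Appendix C. ■

Finally, we show that the reduction fails for unweighted denoisers, and that it fails for the matrix used in [1].

**Theorem 3 (Necessity).** *There are absolute constants $K,c>0$ such that the following holds for all large $n$ and $m\le n/2$. Let $\mathcal U$ consist of $N=\lfloor e^{Kn}\rfloor$ independent $\mathcal N(0,I_n)$ points, let $\mathbf x$ be a uniformly chosen one, and let $A$ be independent of $(\mathcal U,\mathbf x)$. Suppose that an algorithm sees $A$ and $\mathbf y=A\mathbf x$, and accesses $\mathcal U$ only through at most $e^{cn}$ calls to the exact denoiser ($\alpha=1$, ties broken lexicographically). Assume that either*

*(a) every call uses the weights $D=I$, and $A$ is arbitrary; or*

*(b) $A$ has i.i.d. centered Gaussian entries, and the weights are arbitrary.*

*Then $\|\hat{\mathbf x}-\mathbf x\|\ge c\sqrt n$ with probability at least $1-e^{-cn}$.*

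*Proof:* See Appendix D. ■

For these same unions, Theorem 1 reaches any fixed relative accuracy from $\varepsilon n$ measurements with a constant number of calls.

## III. Examples of Weighted Denoisers

Each class in Table I has $\log N=O(n)$ and a polynomial-time denoiser. For these classes Theorem 1 therefore gives a polynomial-time algorithm with no oracle.

TABLE I. SIGNAL CLASSES WITH POLYNOMIAL-TIME WEIGHTED DENOISERS

| signal class | bound on $N$ | bound on $d$ | $\alpha$ |
|---|---|---|---|
| supports of size at most $k$ from a tractable family | $2^n$ | $k$ | $1$ |
| indicator vectors of a tractable family | $2^n$ | $0$ | $1$ |
| $k$ polynomial pieces of degree less than $q$ | $2^n$ | $kq$ | $1$ |
| discrete–continuous, $\ell$ unknown values ($\ell$ fixed) | $(\ell+1)^n$ | $k+\ell$ | $\sqrt2$ |

### A. Combinatorial Families

Call a family of subsets of $\{1,\dots,n\}$ *tractable* if linear functions can be optimized over it in polynomial time. Matchings and spanning trees of a graph with $n$ edges are examples. For signals supported on a member $S$ of the family, the denoiser maximizes $\sum_{i\in S}D_{ii}^2p_i^2$. For indicator vectors, it maximizes $\sum_{i\in S}D_{ii}^2(2p_i-1)$.

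### B. Piecewise Polynomials

The denoiser computes the weighted least-squares cost of every interval and then chooses the breakpoints by dynamic programming.

### C. Discrete–Continuous Mixtures

Here all but $k$ entries lie in an unknown set of $\ell$ values. This class contains the $k$-sparse and the $\ell$-valued signals.

The denoiser tries every choice of $\ell$ values among the entries of $\mathbf p$, assigns each entry to its nearest value, and frees the $k$ most costly entries. To see that $\alpha=\sqrt2$, replace the weighted mean of each optimal cluster by a member drawn with probability proportional to $D_{ii}^2$. This doubles the expected squared cost.

For this class far fewer gain levels are needed. The resulting constant is close to the value $\exp(O(\varepsilon^{-1}\log(\ell+1)))$ obtained by exhaustive search in [1].

**Proposition 1.** *For this class, suppose also that $h\ge C\ell\sqrt{n\log n}$. Then Theorem 1 holds with $M=\lceil2\ell n/h\rceil$ and $B=\exp(C\ell\varepsilon^{-1}\log^2(e/\varepsilon))$, with the failure probability increased by $\exp(-h^2/(8\ell^2n))$.*

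*Proof:* See the end of Appendix B. ■

## IV. Discussion

With a suitable model-independent matrix, the limit $m>d$ can be reached efficiently whenever the model can be denoised efficiently under unequal noise variances. With an i.i.d. Gaussian matrix, no black-box reduction of this kind exists.

As in [1], the guarantees hold for each fixed signal and not for all signals at once. Our general constant is also much larger than the one in [1], which is singly exponential in $(\log N)/(m-d)$.

Sharpening Lemma 2 cannot close this gap. Take $\mathbf x=\mathbf 0$, fix a set $S$ of $10h$ coordinates, and put into the model the point $D^{-1}\mathbf 1_S$ for each of the $M^{10h}$ gain patterns on $S$. One of these points always has a flat residual. Whether another reduction achieves a singly exponential constant for every union is left open.

## Appendix A: Random Gains Create Sparsity

In this appendix $D$ is as in (3), with arbitrary $\gamma>1$ and $M\ge1$, and $h$ is any integer in $[1,n]$.

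**Lemma 1.** *Fix a linear subspace $W$ of dimension $p$. With probability at least $1-e^{4n}M^{-h}$, for every $\mathbf u\in DW$ and every $a>0$, fewer than $p+h$ entries of $\mathbf u$ have magnitude in $[a,\gamma a)$. The same statement holds for $D^{-1}W$.*

*Proof:* We may assume $p\ge1$ and, by scaling, $a=1$. Write $\mathbf u=D\mathbf v$ with $\mathbf v\in W$. Entry $i$ is counted exactly when $\gamma^{k_i}\le|v_i|<\gamma^{k_i+1}$.

The *pattern* of $\mathbf v$ is the list of truth values of the $H=2n(M+1)$ inequalities $\pm v_i\ge\gamma^j$, $0\le j\le M$. If all thresholds are lowered slightly, each pattern occurs on an open subset of $W$. So the number of patterns is at most the largest number of regions that $H$ hyperplanes can cut out in dimension $p$, which is
$$\sum_{j\le p}\binom Hj\le(eH/p)^p\le(4e)^nM^p .$$
The set of patterns does not depend on $D$. For a given pattern, at most one value of $k_i$ causes entry $i$ to be counted. Hence a given set of $p+h$ entries is counted with probability at most $M^{-p-h}$. A union bound over patterns and sets gives $(8e)^nM^{-h}\le e^{4n}M^{-h}$.

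The last statement follows because $\gamma^{1-M}D^{-1}$ has the same law as $D$. ■

**Lemma 2 (Sparse Residuals).** *Fix a point $\mathbf x$ and an affine subspace $\mathcal V$ of any dimension. Let $0<\theta\le1$ and $\gamma=8n/(\theta h)$. Let $\mathbf r$ be $D\mathbf x$ minus its orthogonal projection onto $D\mathcal V$. With probability at least $1-2e^{4n}M^{-h}$,*
$$\operatorname{tail}_{5h-4}(\mathbf r)\le\theta\|\mathbf r\|.$$

*Proof:* Write $\mathcal V=\mathbf v_0+W$ with $\dim W=p$. We may assume $\mathbf x\notin\mathcal V$. Put $W'=W+\mathbb R(\mathbf x-\mathbf v_0)$. The residual lies in both of the spaces
$$DW'\qquad\text{and}\qquad(DW)^\perp=D^{-1}W^\perp,$$
whose dimensions are $p+1$ and $n-p$. Assume that the conclusion of Lemma 1 holds for both, and rescale $\mathbf r$ to have unit norm.

Let $\delta=\theta/\sqrt n$ and $b=\frac\delta2\sqrt{h/n}$. Decompose the constant vector as $b\mathbf 1=\mathbf g+\mathbf g'$, with $\mathbf g\in DW$ and $\mathbf g'\perp DW$. Then
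$$\|\mathbf g\|^2+\|\mathbf g'\|^2=h\delta^2/4.\tag{6}$$
Define
$$\mathbf u=\mathbf r+\mathbf g\in DW',\qquad\mathbf u'=\mathbf r-\mathbf g'\in(DW)^\perp .$$
Let $S$ and $S'$ be the sets of entries on which $\mathbf u$ and $\mathbf u'$, respectively, have magnitude at least $b/2$. Since $\mathbf u-\mathbf u'=b\mathbf 1$, every index belongs to $S\cup S'$.

Both vectors have norm less than $2$. Each therefore has at most $h-1$ entries of magnitude at least $2/\sqrt h=\gamma b/2$. Lemma 1 with $a=b/2$ now gives
$$|S|\le p+2h-1,\qquad|S'|\le n-p+2h-2,$$
and so $|S\cap S'|\le4h-3$.

By (6), all but at most $h-1$ indices satisfy $|g_i|,|g_i'|\le\delta/2$. Any such index with $|r_i|\ge\delta$ belongs to $S\cap S'$. Thus at most $5h-4$ entries of $\mathbf r$ have magnitude at least $\delta$. The remaining entries have norm at most $\delta\sqrt n=\theta$. ■

## Appendix B: Proof of Theorem 1

We use three standard facts about Gaussian matrices.

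**(G1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie between $\sqrt a-\sqrt b-t$ and $\sqrt a+\sqrt b+t$. Each bound fails with probability at most $e^{-t^2/2}$ [18, Thm. 9.26]. In particular, $\|G\|\le3/\sqrt\varepsilon$ except with probability $e^{-n/2}$.

**(G2)** On a fixed subspace of dimension at most $d+1$, the smallest singular value of $G$ is below $t\varepsilon/e$ with probability at most $t^s$. This follows from [19, Prop. A.3] and $s/m\ge\varepsilon$. For $d=0$ it is the chi-square lower tail bound.

**(G3)** If $s\ge Ck\log(en/k)$, then with probability at least $1-2e^{-cs}$ an $s\times n$ matrix $\Phi$ with i.i.d. $\mathcal N(0,1/s)$ entries satisfies
$$\|\mathbf r'-\mathbf r\|\le\frac{C}{\sqrt k}\Big(\|\mathbf r'\|_1-\|\mathbf r\|_1+2\sqrt n\operatorname{tail}_k(\mathbf r)\Big)+C'\|\Phi(\mathbf r'-\mathbf r)\|$$
for all $\mathbf r,\mathbf r'$, where $C'$ is also absolute [18, Thms. 9.2, 6.13 and 4.25].

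**Lemma 3.** *There are absolute constants $c_0,c_1\in(0,1]$ and $C_1,L\ge1$ with the following property. Let $s\ge C\log(en)$, and let $h$ and $\Gamma$ be as in (4). Fix an affine subspace $\mathcal A$ of dimension at most $d$, and let $R(\mathbf z)$ be $\mathbf z$ minus its projection onto $\mathcal A$. With probability at least $1-e^{-c_1s}$, for all $\mathbf z,\mathbf z'$,*
$$\|\mathbf z'-\mathbf z\|\le\Gamma\Big[\frac{\|R(\mathbf z')\|_1-\|R(\mathbf z)\|_1}{\sqrt n}+2\operatorname{tail}_{5h}(R(\mathbf z))+L\|G(\mathbf z'-\mathbf z)\|\Big].\tag{7}$$

*Proof:* Let $W$ be the direction space of $\mathcal A$, and let $P$ be the projector onto $W$. Choose an $m\times s$ matrix $Q$, as a function of $GP$, whose columns are orthonormal and orthogonal to $GW$. If $G'$ is an independent copy of $G$, then
$$\Phi=\sqrt{m/s}\;Q^{\mathsf T}\big(G(I-P)+G'P\big)$$
has i.i.d. $\mathcal N(0,1/s)$ entries. For small enough $c_0$, (G3) applies with $k=5h$, and $\varepsilon^{-1}\le n/k\le C\varepsilon^{-2}$.

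Assume the inequality in (G3), that $\|G\|\le3/\sqrt\varepsilon$, and that $\|G\mathbf v\|\ge\varepsilon\|\mathbf v\|/8$ on $W$. By (G1)–(G3), these hold together with probability at least $1-e^{-c_1s}$.

Write $\boldsymbol\Delta=\mathbf z'-\mathbf z=\mathbf v+\mathbf u$, where $\mathbf v\in W$ and $\mathbf u=R(\mathbf z')-R(\mathbf z)\in W^\perp$. From $\|G\mathbf v\|\le\|G\boldsymbol\Delta\|+\|G\|\|\mathbf u\|$ we get
$$\|\boldsymbol\Delta\|\le25\varepsilon^{-3/2}\big(\|\mathbf u\|+\|G\boldsymbol\Delta\|\big).$$
Also, $\Phi\mathbf u=\sqrt{m/s}\,Q^{\mathsf T}G\boldsymbol\Delta$ has norm at most $\sqrt{n/k}\,\|G\boldsymbol\Delta\|$. By (G3), the sum $\|\mathbf u\|+\|G\boldsymbol\Delta\|$ is then at most $C\sqrt{n/k}$ times the bracket in (7), for a suitable absolute $L$. In particular the bracket is nonnegative. The total factor is at most $C\varepsilon^{-5/2}\le\Gamma$. ■

We now prove the theorem. Let $\mathbf x^*$ be a point of $\mathcal U$ nearest to $\mathbf x$, and put
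$$\mathbf z^*=D\mathbf x^*,\qquad\nu=\|\mathbf y-G\mathbf z^*\|\le\|\mathbf w\|+\|G\|\operatorname{dist}(\mathbf x,\mathcal U).$$
Since $\mathbf z^*\in D\mathcal U$, the definition of the denoiser gives, for every $\mathbf z$,
$$\operatorname{dist}\big(\mathbf z^*,D\operatorname{Den}(\mathbf z)\big)\le2\alpha\|\mathbf z-\mathbf z^*\|.\tag{8}$$
Let $\rho_t=\operatorname{dist}(\mathbf z^*,D\mathcal V^{(t)})$.

*Step 1: The gains.* Apply Lemma 2 to $\mathbf x^*$ and each of the $N$ subspaces. Except with probability $2e^{-n}$, the residual $\mathbf r$ of $\mathbf z^*$ with respect to every $D\mathcal V_j$ satisfies
$$\operatorname{tail}_{5h}(\mathbf r)\le\theta\|\mathbf r\|.\tag{9}$$
Fix such a $D$ for the rest of the proof.

*Step 2: One nearby subspace is enough.* Each set $D\mathcal V_j-\mathbf z^*$ lies in a linear subspace of dimension at most $d+1$. Put $\mu=(\varepsilon/e)(Ne^n)^{-1/s}$, so that $\mu\ge\varepsilon/(eM)$. By (G2), except with probability $e^{-n}$,
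$$\|G(\mathbf z-\mathbf z^*)\|\ge\mu\|\mathbf z-\mathbf z^*\|\quad\text{for all }\mathbf z\in D\mathcal U.$$
The output satisfies $\|\mathbf y-A\hat{\mathbf x}\|\le\nu+\|G\|\min_t\rho_t$. Hence
$$\|D\hat{\mathbf x}-\mathbf z^*\|\le\mu^{-1}\big(2\nu+\|G\|\min_t\rho_t\big).\tag{10}$$

*Step 3: Initialization.* Except with probability $Ce^{-cs}$, we have $\|G\|\le3/\sqrt\varepsilon$ and $\frac12\|\mathbf z^*\|\le\|G\mathbf z^*\|\le\frac32\|\mathbf z^*\|$.

If $\nu\ge\|\mathbf z^*\|/4$, then (8) gives $\rho_0\le8\alpha\nu$, which will suffice. Otherwise $\|\mathbf z^*\|\le\tau_1\le14\|\mathbf z^*\|$. In that case the invariant
$$\|\mathbf z_t-\mathbf z^*\|\le\tau_t\tag{11}$$
holds for $t=1$. Moreover, every $\tau_t$ belongs to the set $\mathcal T=2^{\mathbb Z}\cap[2^{-T}\|\mathbf z^*\|,14\|\mathbf z^*\|]$. This set has at most $T+4$ elements and does not depend on $G$.

*Step 4: Dependence on $G$.* Call a subspace $\mathcal V$ *bad* if (7) fails for $\mathcal A=D\mathcal V$. There are too many subspaces for a union bound, and this is why the queries are perturbed.

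For $\tau\in\mathcal T$, let $q_\tau(G)$ be the probability, over $\boldsymbol\xi\sim\mathcal N(0,I_n)$, that $\operatorname{Den}(\mathbf z^*+\beta\tau\boldsymbol\xi/\sqrt n)$ is bad. This subspace is independent of $G$, so Lemma 3 gives $\mathbb E\,q_\tau(G)\le e^{-c_1s}$. By Markov's inequality, except with probability $(T+4)e^{-c_1s/2}$, we have $q_\tau(G)\le e^{-c_1s/2}$ for all $\tau\in\mathcal T$.

Condition on such a $G$, on $\mathbf w$, and on the rounds before $t$, and suppose that (11) holds. The actual query is Gaussian with mean $\mathbf z_t$ and covariance $\beta^2\tau_t^2I/n$. Under the Gaussian with the same covariance and mean $\mathbf z^*$, the likelihood ratio of the actual query has second moment
$$\exp\Big(\frac{n\|\mathbf z_t-\mathbf z^*\|^2}{\beta^2\tau_t^2}\Big)\le e^{c_1s/4}.$$
By the Cauchy–Schwarz inequality, $\mathcal V^{(t)}$ is bad with conditional probability at most $e^{-c_1s/8}$. Also, $\|\boldsymbol\xi_t\|\le2\sqrt n$ except with probability $e^{-n/2}$.

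At a total cost of $CTe^{-cs}$ in probability, we may therefore assume that whenever (11) holds, $\mathcal V^{(t)}$ is not bad and, by (8),
$$\rho_t\le2\alpha(1+2\beta)\tau_t\le6\alpha\beta\tau_t.\tag{12}$$

*Step 5: Contraction.* Suppose that (11) holds and that $L\nu\le\theta\tau_t$. Then $\mathbf z^*$ lies in the ball over which $F_t$ is minimized, so $F_t(\mathbf z_{t+1})\le F_t(\mathbf z^*)+\theta\tau_t$. We also have $\|G(\mathbf z_{t+1}-\mathbf z^*)\|\le\|\mathbf y-G\mathbf z_{t+1}\|+\nu$. Combining (7), (9) and (12) gives
$$\begin{aligned}\|\mathbf z_{t+1}-\mathbf z^*\|&\le\Gamma\big[F_t(\mathbf z_{t+1})-F_t(\mathbf z^*)+2L\nu+2\theta\rho_t\big]\\&\le\Gamma\theta\tau_t(3+12\alpha\beta)\le\tau_t/2 .\end{aligned}$$
So (11) persists up to and including the first round with $L\nu>\theta\tau_t$, or up to round $T$ if there is no such round. At that round (12) gives
$$\rho_t\le6\alpha\beta\big(L\nu/\theta+28\cdot2^{-T}\|\mathbf z^*\|\big).$$

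Insert this bound, or the bound on $\rho_0$, into (10). Then use $\|D^{-1}\|\le\gamma^M$ and $\|\mathbf z^*\|\le\|\mathbf x\|+\operatorname{dist}(\mathbf x,\mathcal U)$. This proves (5) with the constant
$$\gamma^M\mu^{-1}(2\alpha/\varepsilon)^C,\tag{13}$$
which is at most $(2\alpha/\varepsilon)^{CM}$.

*Running time.* On the event $\|G\|\le3/\sqrt\varepsilon$, the convex function $F_t$ is $C\varepsilon^{-1/2}$-Lipschitz. Projected subgradient descent therefore reaches the required accuracy in $O(\varepsilon^{-1}\theta^{-2})=\operatorname{poly}(n,\alpha)$ steps. The remaining work is linear algebra. ■

*Proof of Proposition 1:* The value of $M$ was used only to obtain (9) and to simplify (13). For this class, every nonzero entry of a residual has the form $D_{ii}(x_i^*-b)$, where $b$ takes at most $\ell$ values.

For $b\in\mathbb R$ and $a>0$, let $Z(a,b)$ count the indices with $D_{ii}|x^*_i-b|\in[a,\gamma a)$. Its mean is at most $n/M$. The defining condition is a Boolean combination of four half-planes in the independent points $(x_i^*,1/D_{ii})$. As $a$ and $b$ vary, it therefore selects only $n^{O(1)}$ different subsets. Symmetrization gives $\mathbb E\sup Z\le n/M+C\sqrt{n\log n}\le3h/(4\ell)$. By the bounded differences inequality, $\sup Z\le h/\ell$ except with probability $\exp(-h^2/(8\ell^2n))$.

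For a nonzero residual $\mathbf r$, take $a=\theta\|\mathbf r\|/\sqrt n$. At most $h$ entries have magnitude in $[a,\gamma a)$. At most $h$ are larger, because $\gamma a\ge\|\mathbf r\|/\sqrt h$. This proves (9). The value of $B$ follows from (13), with $\alpha=\sqrt2$ and $N\le(\ell+1)^n$. ■

## Appendix C: Proof of Theorem 2

Keep the notation $\mathbf z^*$ and $\nu$, and set
$$g=\sqrt{3n/\eta},\quad\mu=\frac{\varepsilon\eta}{3eN(n+1)},\quad\kappa=\frac g\mu,\quad\theta=\frac1{12\alpha\kappa^2},\quad\gamma=\frac{8n}\theta,\quad M=\Big\lceil\frac{6Ne^{4n}}\eta\Big\rceil.$$
Each of the following events fails with probability at most $\eta/3$.

- $\|G\|\le g$. This follows from Markov's inequality for $\|G\|_F^2$.
- $G$ has smallest singular value at least $\mu$ on the span of each $D\mathcal V_j-\mathbf z^*$, and on the direction space of each $D\mathcal V_j+\mathbb R\mathbf e_i$. This follows from (G2).
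- The residual of $\mathbf z^*$ with respect to each $D\mathcal V_j$ satisfies $\operatorname{tail}_1(\mathbf r)\le\theta\|\mathbf r\|$. This is Lemma 2 with $h=1$.

The decoder starts from $\mathcal V=\operatorname{Den}(\mathbf 0)$. In each round it computes, for $i=1,\dots,n$, the minimizer $\mathbf z^{(i)}$ of $\|\mathbf y-G\mathbf z\|$ over $D\mathcal V+\mathbb R\mathbf e_i$. It then computes the least-squares estimate $\hat{\mathbf x}$ over the $n$ subspaces $\operatorname{Den}(\mathbf z^{(i)})$, and replaces $\mathcal V$ by one of these that contains $\hat{\mathbf x}$.

Let $\rho=\operatorname{dist}(\mathbf z^*,D\mathcal V)$ at the start of a round. For some $i$ there is a point $\mathbf z^\circ\in D\mathcal V+\mathbb R\mathbf e_i$ within $\theta\rho$ of $\mathbf z^*$. The vector $G(\mathbf z^{(i)}-\mathbf z^\circ)$ is an orthogonal projection of $\mathbf y-G\mathbf z^\circ$, so its norm is at most $g\theta\rho+\nu$. Hence $\|\mathbf z^{(i)}-\mathbf z^*\|\le2\kappa(\theta\rho+\nu)$. By (8) and the argument for (10),
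$$\|D\hat{\mathbf x}-\mathbf z^*\|\le6\alpha\kappa^2(\theta\rho+\nu)=\rho/2+6\alpha\kappa^2\nu.$$
The left side bounds the next value of $\rho$, and initially $\rho\le2\alpha\|\mathbf z^*\|$. After $T$ rounds,
$$\|\hat{\mathbf x}-\mathbf x^*\|\le\gamma^M\big(2^{1-T}\alpha\|\mathbf z^*\|+12\alpha\kappa^2\nu\big),$$
which gives (5). ■

## Appendix D: Proof of Theorem 3

Let $\mathcal U'=\mathcal U\setminus\{\mathbf x\}$. Run the algorithm on $(A,\mathbf y)$, but answer its calls using $\mathcal U'$. Condition on $A$, $\mathbf y$, $\mathcal U'$ and the algorithm's random choices. The queries and the output of this run are then fixed. Meanwhile $\mathbf x$ is Gaussian, with covariance equal to the projector $P$ onto $\ker A$. Since $P$ has rank at least $n/2$, every fixed $\mathbf p$ satisfies
$$\mathbb P\big[\|\mathbf x-\mathbf p\|\le t\sqrt n\big]\le(Ct)^{n/2}.\tag{14}$$
So, for small $c$, this run has error at least $c\sqrt n$ except with probability $e^{-n}$.

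The true run is identical unless $\mathbf x$ *wins* one of these queries, meaning that it is at least as close to the query as every point of $\mathcal U'$. We show that, outside common events of probability $e^{-\Omega(n)}$, each query is won with probability at most $e^{-n}$. A union bound over the queries then proves the theorem.

The net theorem of [20] states that, for a class of VC dimension $v$, a sample of size $N'$ misses some set of measure at least $\delta$ with probability at most $2(2eN'/v)^v2^{-\delta N'/2}$. Open balls and open axis-parallel boxes each have VC dimension at most $2n$. We may therefore assume that every such set of Gaussian measure at least $N^{-1/2}$ meets $\mathcal U'$. We may also assume that $\|\mathbf x\|\le2\sqrt n$. Within distance $4\sqrt n$ of the origin, the Gaussian density is at least $C^{-n}$.

*(a)* If $\mathbf x$ wins the query $\mathbf p$, then the open ball of radius $\|\mathbf x-\mathbf p\|$ about $\mathbf p$ misses $\mathcal U'$. Let $t=\min(\|\mathbf x-\mathbf p\|/\sqrt n,1)$. That ball contains a ball of radius $t\sqrt n$ with $\mathbf x$ on its boundary, whose Gaussian measure is at least $(t/C)^n$. Hence $t\le Ce^{-K/2}$. For large $K$, (14) bounds the probability of this by $e^{-n}$.

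*(b)* Every point of the open box with opposite corners $\mathbf x$ and $\mathbf p$ is closer to $\mathbf p$ than $\mathbf x$ is, whatever the weights. So if $\mathbf x$ wins, this box misses $\mathcal U'$. Let $t_i=\min(|x_i-p_i|,1)$. The sub-box at the corner $\mathbf x$ with sides $t_i$ then shows that
$$\prod_it_i\le C^nN^{-1/2}.\tag{15}$$

Split the coordinates into eight fixed sets $S$, each of size at most $n/8+1$. The projector $P$ has the law of $H^{\mathsf T}(HH^{\mathsf T})^{-1}H$, where $H$ is an $(n-m)\times n$ standard Gaussian matrix. This matrix dominates $H^{\mathsf T}H/\|H\|^2$. By (G1), we may therefore assume that all eight principal submatrices satisfy $P_{SS}\succeq cI$.

Within each $S$, every coordinate of $\mathbf x$ then has variance at least $c$ given the preceding ones. Integrating one coordinate at a time gives $\mathbb E\prod_{i\in S}t_i^{-1/2}\le C^{|S|}$. Hölder's inequality yields $\mathbb E\prod_it_i^{-1/16}\le C^n$. By Markov's inequality, (15) has probability at most $C^nN^{-1/32}$, which is at most $e^{-n}$ for large $K$. ■
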